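# THE COST OF TREE SEARCH WHEN ERRORS SURFACE LATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wrong step in a chain of thought may pass many checks before one of them fails. We determine, up to a polynomial, what this delay costs a search that samples steps and observes pass/fail verdicts. Each error occupies an interval, from the step that makes it to the depth that it blocks. A *delay profile* bounds the odds of each interval uniformly over histories, and we define an explicit weighted count $Z$ of nested chains of intervals. When errors are independent, every procedure needs at least $Z$ expected calls per success. The bound is exact if failed checks name the latest responsible step. Conversely, a procedure that knows the profile and sees only verdicts needs $Z^{O(1)}$ calls, with no independence assumption. A single procedure that does not know the profile needs $Z^{O(\log(HC))}$ calls at depth $H$, if a viable step is always sampled with probability at least $1/C$. Forward-only methods, including beam search and sequential Monte Carlo, must pay for overlapping intervals even when they are not nested. For profiles that depend only on the delay and have bounded total odds per step, the worst-case cost is $e^{\Theta(\sqrt H)}$ with backtracking and $e^{\Omega(H)}$ for forward-only methods. Every such profile arises from continuous thoughts whose random errors double under feedback.

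## 1 INTRODUCTION

Search over intermediate thoughts uses checks to decide which partial solutions to continue (Yao et al., 2023). Such checks are often late. For continuous thoughts (Hao et al., 2025) there is a concrete reason: a numerical error can be too small to notice until feedback has amplified it.

Anonymous (2027) study Transformers that execute depth-first search over continuous thoughts, and two of their results are our starting point. Their Theorem 1 gives a noisy tree in which backtracking succeeds while the success probability of a single path decays polynomially. Their Theorem 4(b) gives a model whose exponentially small offset doubles at each step and derails the execution by depth $H$. They treat these phenomena separately, remove the second by rounding thoughts to a finite set, and do not claim that depth-first search is optimal. Taken together, the two results suggest a question:

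*When errors surface many steps after they are made, how much search is needed to reach depth $H$, and which search achieves it?*

The answer depends on how the errors are arranged in time. A forward-only search must keep a correct path alive through all pending errors at once, so overlapping errors multiply its cost. A backtracking search can repair errors as they surface. Two errors then multiply its cost only when one is both made and exposed within the lifetime of the other.

**Contributions.**

- **(C1) The exact cost** (Theorem 1). With independent errors, the chain sum $Z$ is a lower bound for every adaptive procedure. Backjumping attains it when failures name the latest responsible step.
- **(C2) The same quantity governs arbitrary proposers** (Theorem 2). Given the profile, verdicts alone suffice to search at cost polynomial in $Z$, however the errors depend on the history.
- **(C3) Search without the profile** (Theorem 3). One fixed procedure has cost quasi-polynomial in $Z$, provided viable steps have probability at least $1/\mathrm{poly}(H)$.
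- **(C4) A square-root law** (Theorem 4, Corollary 5). For stationary profiles with total odds at most a fixed $P$, the largest value of $Z$ is $\Theta_P(\sqrt H e^{\sqrt{PH}})$. One amplified coordinate already separates polynomial-cost backtracking from exponential-cost forward-only and depth-first search.

**Related work.** Aldous & Vazirani (1994) find a deep leaf with a forward-only particle method, in time polynomial in the depth and an imbalance parameter. Our bounds can be polynomial when every forward-only method is exponential. Rohatgi et al. (2025) analyze stochastic backtracking guided by an approximate value function. Golowich et al. (2026) obtain stronger guarantees for sequential Monte Carlo, and show that myopic samplers need $\Omega(\log H/\log\log H)$ particles even with values accurate to a constant factor. Our verdicts may be exponentially inaccurate as value estimates, and we seek one successful path, not a faithful sample.

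Wolf et al. (2026) show that in-context search is efficient when reflection identifies errors early, with guarantees that degrade with the delay. We allow delays of order $H$ and identify nesting as the source of the cost. Azarmehr et al. (2026) study optimal rewinding in a Markov chain with observed states, whereas our errors are hidden. Detection latency is also studied in checkpointing (Aupy et al., 2013), where the aim is to optimize a checkpoint period.

Several ingredients have earlier sources. Backjumping is due to Gaschnig (1979), and our cost ratio follows the analysis of restarts by Luby et al. (1993). The procedure in Theorem 3 is a variant of nested Monte Carlo search (Cazenave, 2009). Growth of order $e^{\Theta(\sqrt H)}$ from sums over chains is familiar from increasing subsequences (Lifschitz & Pittel, 1981) and randomized pivoting (Matoušek et al., 1996).

## 2 SETTING

### 2.1 Front ends and search procedures

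**Front ends.** Fix $H\ge2$. A node records an entire history, including its thoughts and any hidden variables. Each node either *passes* or *fails*, and the root, at depth $0$, passes. A *call* at a passing node $v$ of depth less than $H$ returns a child drawn independently from a distribution $\mu_v$. The distributions and the verdict map form the *front end*. They are measurable and otherwise arbitrary. A search succeeds when it generates a passing node of depth $H$.

**Procedures.** A procedure observes verdicts, may be randomized, and may call any passing node it has generated. Its *cost* is
$$\mathbb E[\text{number of calls}]\,/\,\mathbb P(\text{success}),$$
which is the expected number of calls when it is repeated until success. A procedure is *single-path* if it calls each node at most once. It is *forward-only* if the depths of its calls never decrease. Best-of-$N$ sampling, beam search and sequential Monte Carlo without lookahead can all be run forward-only, at any width.

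### 2.2 Delay profiles

**Viability.** A node of depth $t$ is *$t$-viable* if it passes. A shallower node is $t$-viable if it passes and its child is $t$-viable with positive probability. Deeper nodes are $t$-viable by convention. A $t$-viable node is $(t-1)$-viable, and almost surely its ancestors are $t$-viable.

An *error of type $[s,t]$* is a node of depth $s$ that is $(t-1)$-viable but not $t$-viable, although its parent is $t$-viable. Search below it can pass depth $t-1$ but can never pass depth $t$.

**Definition 1 (Delay profile).** Let $\nu(s,t)\in[0,\infty)$ for $1\le s\le t\le H$. A front end *has profile $\nu$* if its root is $H$-viable and every $t$-viable node $v$ of depth $s-1$ satisfies
$$\mu_v(\text{the child is an error of type }[s,t])\ \le\ \nu(s,t)\,\mu_v(\text{the child is }t\text{-viable}).$$

For example, take any tree with at most $C$ children per node and a passing root-to-depth-$H$ path. Uniform sampling of children gives it a profile with entries at most $C-1$.

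**Chain sums.** For an integer interval $J=[s,t]$, write $\nu(J)=\nu(s,t)$ and $|J|=t-s+1$. Define
$$Z(I):=|I|+\sum_{k\ge1}\ \sum_{I\supseteq J_1\supsetneq\cdots\supsetneq J_k}\nu(J_1)\cdots\nu(J_k)\,|J_k|,\qquad Z:=Z([1,H]),$$
where the $J_i$ are nonempty and $Z(\varnothing)=0$. We call $\nu(J_1)\cdots\nu(J_k)$ the *weight* of the chain. For comparison, put
$$\Pi:=\prod_J(1+\nu(J)),\qquad W:=\max_{1\le s<H}\ \prod_{a\le s<r}(1+\nu(a,r)).$$
When expanded, $\Pi$ sums over all families of intervals, and $W$ sums over families pending at a common time. The sum $Z$ involves only nested families.

## 3 THE EXACT COST WITH INDEPENDENT ERRORS

We first solve an environment in which the profile inequalities are equalities.

**Setting 1 (Independent errors).** In $\mathcal E(\nu)$, each node $v$ of depth $s\ge1$ carries hidden bits $X(v,t)$ for $s\le t\le H$. All bits are independent, and $X(v,t)=1$ with probability $\nu(s,t)/(1+\nu(s,t))$. A node of depth $t$ passes exactly when $X(v,t)=0$ for every nonroot node $v$ on its path, itself included. Under *blame feedback*, a failure at depth $t$ also names the deepest such $v$ with $X(v,t)=1$. The *backjumping rule* calls the new node after a pass, and calls the parent of the named node after a failure.

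A node is $t$-viable exactly when its path has no bit set for a depth at most $t$. Hence $\mathcal E(\nu)$ has profile $\nu$.

**Theorem 1 (Exact cost).** *Under Setting 1, with or without blame feedback:*

*(a) Every single-path procedure has cost at least $\Pi$.*

*(b) Every forward-only procedure has cost at least $W$.*

*(c) Every procedure has cost at least $Z$.*

*With blame feedback, the backjumping rule has cost exactly $Z$.*

Two examples show the role of nesting. If $\nu=1$ on all intervals of one length and $\nu=0$ elsewhere, no two intervals nest, and $Z=O(H^2)$ however long the delay is. If $\nu(s,H)=1$ for every $s$, so that errors surface at the final answer, all these intervals nest and $Z\ge2^H$.

We next remove both independence and blame feedback.

## 4 SEARCH WITH AN ARBITRARY FRONT END

**Setting 2 (Verdict-only search).** The front end is unknown and has profile $\nu$. The procedure observes only verdicts.

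### 4.1 A known profile

**Theorem 2 (The chain sum determines the worst-case cost).** *Under Setting 2, a procedure depending only on $\nu$ succeeds with probability at least $1/2$ within $Z^{300}$ calls. Consequently, for every $\nu$,*
$$Z\ \le\ \inf_{\text{procedures}}\ \sup_{\text{front ends with profile }\nu}\mathrm{cost}\ \le\ 2Z^{300}.$$

Thus a family of profiles admits polynomial worst-case search exactly when its chain sums are polynomial. We have not optimized the exponent.

The difficulty is deciding how far to return after a failure. Returning too far discards correct steps. This can bias the search toward errors whose descendants look unusually reliable. Locating each error exactly by binary search avoids the bias, but loses a factor $\log H$ at every level of recursion. Our procedure tests a sparse set of ancestors. They are spaced so that correct steps at any given depth are needlessly discarded only $O(1)$ times in expectation.

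### 4.2 An unknown profile

**Theorem 3 (One procedure for all profiles).** *There is a procedure, given only $H$, with the following guarantee under Setting 2. Suppose that, for every $t$, each $t$-viable node of depth less than $t$ has a $t$-viable child with probability at least $1/C$. Then, with probability at least $1/2$:*

*(a) the procedure succeeds within $Z^{O(\log(HC))}$ calls;*

*(b) it succeeds within $(HC)^{O(k+1)}$ calls if no chain of more than $k$ intervals has positive weight.*

*The implied constants are absolute.*

By Definition 1, the hypothesis always holds with $C=\max_s\prod_t(1+\nu(s,t))$. Under uniform sampling from a finite tree, it also holds with $C$ equal to the branching factor.

## 5 STATIONARY DELAYS AND RAW FEEDBACK

### 5.1 The square-root law

**Setting 3 (Stationary profiles).** The odds depend only on the length of the interval: $\nu(J)=\nu_{|J|}$. Their total satisfies $\sum_m\nu_m\le P$ for a fixed $P>0$.

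**Theorem 4 (Stationary delays).** *Under Setting 3:*

*(a) Always $Z\le\sqrt{H/P}\,e^{\sqrt{PH}+P}$. For $\nu_1=\dots=\nu_H=P/H$,*
$$Z\ge\big(\tfrac12-o(1)\big)\sqrt{H/P}\,e^{\sqrt{PH}},\qquad W=e^{PH/4-O_P(1)}.$$

*(b) If $\nu_m=0$ for $m>H/2$, then $\ln Z\le\ln H+O_P\big(\sqrt{(1+\ln W)\ln H}\big)$.*

*(c) Fix a sequence $\nu_m\sim g\,m^{-\beta}$ with $g>0$ and $\beta>1$, and let $H\to\infty$.*

- *If $\beta>2$, then $Z=\Theta(H)$.*
- *If $\beta=2$, then $Z=H^{\alpha+o(1)}$ with $\alpha=(1+\sqrt{1+4g})/2$.*
- *If $\beta<2$, then $\ln Z\sim\sqrt g\,H^{1-\beta/2}/(1-\beta/2)$, whereas $\ln W=\Theta(H^{2-\beta})$.*

By Theorems 2 and 3, every front end with such a profile can be searched at cost $e^{O_P(\sqrt H)}$ if the profile is known, and $e^{O_P(\sqrt H\log H)}$ otherwise. By Theorem 1, the exponent $\sqrt H$ is necessary, and forward-only procedures can require cost $e^{\Omega_P(H)}$.

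### 5.2 Continuous thoughts

The counterexample of Anonymous (2027) is driven by the recurrence $q_{s}=2q_{s-1}+u$. We make the offset random and allow several coordinates.

**Setting 4 (Amplified offsets).** Along a path, the hidden deviation of the thought from its intended value is $q_s\in\mathbb R^H$, with $q_0=0$ and $q_s=2q_{s-1}+u_s$. Independently across calls and coordinates, coordinate $m$ of $u_s$ equals $2^{1-m}$ with probability $\nu_m/(1+\nu_m)$, and is zero otherwise. A node passes when $\|q_s\|_\infty<1$. Procedures observe only verdicts.

**Corollary 5 (Search under raw feedback).** *Under Setting 4, the verdicts have the law of $\mathcal E(\nu)$ with $\nu(J)=\nu_{|J|}$. In particular, let $H$ be even, let $\nu_{H/2+1}=1$, and let all other $\nu_m$ vanish. Every one-step error is then at most $2^{-H/2}$, and:*

*(a) every forward-only procedure has cost at least $2^{H/2}$;*

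*(b) depth-first search with a fixed number $C\ge2$ of children per node makes at least $2^{H/2}$ calls with probability at least $1/2$;*

*(c) the procedure of Theorem 3 succeeds within $H^{O(1)}$ calls with probability at least $1/2$.*

In this example, search overcomes exponential error amplification without rounding any thought. Returning one level at a time does not achieve this.

## 6 CONCLUSION AND LIMITATIONS

**Conclusion.** The worst-case cost of search under late verdicts is determined, up to a polynomial, by the nested chains in the delay profile (Theorems 1 and 2). A quasi-polynomial guarantee needs no knowledge of the profile when viable steps are not too rare (Theorem 3). For stationary profiles with bounded total odds, backtracking takes a square root of the worst-case exponent (Theorem 4).

**Limitations.** A profile bounds the odds at every viable node, so it can be pessimistic when a few nodes are much harder than the rest. The lower bounds assume that the thoughts reveal nothing further about the hidden errors. Setting 4 has intermittent offsets and does not cover a persistent bias. We do not construct or train Transformers that execute the new procedures. Whether $Z^{O(1)}$ calls suffice without knowing the profile remains open.

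## GUIDE TO THE APPENDICES

Appendix A collects facts about chain sums. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves Theorem 4 and Corollary 5. No proof relies on a result from the cited papers.

## A CHAIN SUMS

Let $Y(J)$ be the sum defining $Z(J)$, restricted to chains that do not contain $J$ itself. It includes the term $|J|$. Grouping chains by their largest member gives
$$Z(I)=|I|+\sum_{J\subseteq I}\nu(J)Y(J)=(1+\nu(I))Y(I).\tag{A.1}$$
Hence
$$K\subsetneq J\quad\Longrightarrow\quad Y(K)\le Z(K)<Y(J).\tag{A.2}$$
Grouping instead by the smallest member with left endpoint $s$, if there is one, gives
$$Z([s,t])=1+Z([s+1,t])+\sum_{r=s}^t\nu(s,r)\Big(\prod_{r<j\le t}(1+\nu(s,j))\Big)\big(1+Z([s+1,r])\big).\tag{A.3}$$

Fix $I$ and put $x=Z(I)$. For $J\subseteq I$, let $n(J)$ be the total weight of the chains in $I$ whose smallest member is $J$. Thus
$$n(J)=\nu(J)\Big(1+\sum_{J\subsetneq J'\subseteq I}n(J')\Big).\tag{A.4}$$

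**Lemma A.1 (Expensive intervals have little weight).** *For $0<y\le x$,*
$$1+\sum_{J\subseteq I:\,Y(J)\ge y}n(J)\le\frac xy.$$
*Consequently, $1+\sum_Jn(J)\le x$ and $\sum_Jn(J)(Y(J)/x)^2\le1$.*

*Proof.* Let $\mathcal U=\{J\subseteq I:Y(J)\ge y\}$. If $\mathcal U$ is empty, the first claim is immediate. Otherwise put
$$L(J)=|J|+\sum_{J'\subseteq J,\ J'\notin\mathcal U}\nu(J')Y(J').$$
By (A.2), the members of a chain that lie in $\mathcal U$ form an initial segment. Splitting each chain there gives
$$x=L(I)+\sum_{J\in\mathcal U}n(J)L(J).$$
Every $J\in\mathcal U\cup\{I\}$ contains a minimal member $J_0$ of $\mathcal U$, and $L(J)\ge L(J_0)=Y(J_0)\ge y$. This proves the first claim.

Taking $y=1$ gives the second. For the third, since $Y(J)\le x$,
$$\sum_Jn(J)\Big(\frac{Y(J)}x\Big)^2=\int_0^12u\sum_{Y(J)\ge ux}n(J)\,du\le\int_0^12u\Big(\frac1u-1\Big)du=1.\qquad\square$$

**Lemma A.2 (Long chains have little weight).** *The total weight $z_j$ of the chains of $j$ intervals in $[1,H]$ is at most $2^{-j}Z^2$.*

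*Proof.* Such a chain can be split into an ordered pair of subchains in $2^j$ ways. The pair determines the chain, and the weights multiply. With $z_0=1$, it follows that $2^jz_j\le(\sum_iz_i)^2\le Z^2$. $\square$

## B PROOF OF THEOREM 1

**Part (a).** One descent succeeds exactly when all its bits vanish. This has probability $1/\Pi$, and starting a descent uses at least one call.

**Part (b).** Let $s$ attain the maximum defining $W$. When a forward-only procedure generates a node of depth $s$, its observations so far depend only on bits $X(\cdot,r)$ with $r\le s$. Conditionally on them, the new node is $H$-viable with probability at most $1/W$. Success requires an $H$-viable node of depth $s$. Hence $\mathbb P(\text{success})\le\mathbb E[\text{calls}]/W$.

**Part (c).** Let *problem $[s,t]$* be the same environment with its root at depth $s-1$ and its goal at depth $t$. We prove by induction on $|[s,t]|$ that every procedure with blame feedback satisfies
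$$\mathbb E[\text{calls}]\ge Z([s,t])\,\mathbb P(\text{success}).\tag{B.1}$$
The empty interval is trivial. We may assume that the procedure is deterministic and stops at its first success. Sample in advance an infinite sequence of children for every node.

Let $v$ be the $i$th child of the root. Condition on all bits outside $v$ and its subtree. These determine whether $v$ is ever generated, and we suppose it is. Charge to $v$ the call that generates it and all calls in its subtree. Let $\tau$ be the least $r\in[s,t]$ with $X(v,r)=1$, or $\infty$ if there is none.

Consider the *reference run* in which all bits of $v$ are replaced by zero. It depends only on the bits strictly below $v$, so it is independent of $\tau$. Let $S$ be the event that it finds a passing node of depth $t$ in the subtree of $v$. Let $N_r$ count its calls in that subtree until the subtree first contains a generated passing node of depth $r$. If that never happens, $N_r$ counts all calls in the subtree.

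The reference run, stopped at that time, is a procedure for problem $[s+1,r]$, because its actions outside the subtree can be simulated. It succeeds on $S$. By induction,
$$\mathbb EN_r\ge Z([s+1,r])\,\mathbb P(S).$$

The actual and reference runs receive identical feedback until the reference run generates a passing node of depth $\tau$ in the subtree of $v$. Indeed, the bits of $v$ affect no shallower verdict. A node of depth $\tau$ that fails in the reference run also fails in the actual run, with the same deepest node named. Hence at least $1+N_{\tau\wedge t}$ calls are charged to $v$. The actual run succeeds below $v$ exactly when $\tau=\infty$ and $S$ occurs.

For $r\in[s,t]$,
$$\frac{\mathbb P(\tau=r)}{\mathbb P(\tau=\infty)}=\nu(s,r)\prod_{r<j\le t}(1+\nu(s,j)).$$
Thus (A.3) says that
$$1+\mathbb EZ([s+1,\tau\wedge t])=Z([s,t])\,\mathbb P(\tau=\infty).\tag{B.2}$$
The expected charge to $v$ is therefore at least $Z([s,t])\,\mathbb P(\tau=\infty)\,\mathbb P(S)$. This is $Z([s,t])$ times the probability of success through $v$. Removing the conditioning and summing over $i$ proves (B.1).

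**Equality.** Under the backjumping rule, successive children of the root give independent trials. Each trial uses exactly $1+N_{\tau\wedge t}$ calls and succeeds when $\tau=\infty$. The reference run is again the backjumping rule, so $\mathbb EN_r=Z([s+1,r])$ by induction. Wald's identity and (B.2) give expected cost $Z([s,t])$. $\square$

## C PROOF OF THEOREM 2

The lower bound is Theorem 1(c). The upper bound follows from the next proposition.

**Proposition C.1.** *For every $I=[s,t]$ there is a procedure $\mathrm{Search}(v,I)$, started at a passing node $v$ of depth $s-1$, that makes at most $Z(I)^{300}$ calls. If $v$ is $t$-viable, it finds a passing descendant of depth $t$ with probability at least $1/2$.*

We use induction on $|I|$, and put $x=Z(I)$. If $|I|=1$, make $\lfloor x^{300}\rfloor$ calls at $v$. For viable $v$, each passes with probability at least $1/x$. One call suffices if $x\le2$. Otherwise we make at least $x$ calls, and succeed with probability at least $1-1/e$.

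From now on $|I|\ge2$, so $x\ge2$. All intervals below lie in $I$.

### C.1 The procedure

Call $J$ *rare* if $Y(J)\ge20x/21$. By Lemma A.1, the rare intervals satisfy $\sum n(J)\le1/20$. For each $r\in I$, set
$$\varepsilon_r:=\sum_{J=[a,r]}\Big(n(J)\frac{Y(J)^2}{x^2}+\frac{\nu(J)Y(J)}{x}\Big).$$
Lemma A.1 and (A.1) give $\sum_r\varepsilon_r\le2$.

Each $r$ has its own *checkpoints* $k_0<\dots<k_\ell$ in $[s,r]$. Let $k_0$ be the least $a$ for which $[a,r]$ is not rare. It exists because $Y([r,r])=1$. Given $k_i$, let $k_{i+1}$ be the least $k\in(k_i,r]$ with
$$\sum_{k_i<a\le k}n([a,r])>\varepsilon_r/8.$$
When there is no such $k$, set $\ell=i$ and $k_{\ell+1}=r+1$. By construction,
$$\sum_{k_i<a<k_{i+1}}n([a,r])\le\varepsilon_r/8\qquad(0\le i\le\ell).\tag{C.1}$$

For $1\le i\le\ell$, call $K=[k_i,r]$ a *test interval*, and put
$$R_K:=x/Z(K),\qquad m_K:=\lceil\log_2(30000R_K^6)\rceil.$$
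By (A.2), $Z(K)<Y([k_0,r])$, so $R_K>21/20$. Also $K\subsetneq I$. To *test* a node $u$ of depth $k_i-1$ on $K$, run $\mathrm{Search}(u,K)$ independently $m_K$ times. The node is *certified* if one run succeeds. The result for $(u,K)$ is stored and reused.

The procedure maintains a *main path* starting at $v$, and repeats the following steps.

1. Call the end of the main path.
2. If the child passes, append it. Stop with success if its depth is $t$.
3. If the child fails at depth $r$, use the checkpoints of $r$. For $i=\ell,\dots,1$, test the main-path node of depth $k_i-1$ on $[k_i,r]$, stopping at the first certified node. Cut the main path back to that node. If none is certified, cut it back to depth $k_0-1$.

Nodes generated within tests never join the main path. The procedure gives up after $\lfloor x^{300}\rfloor$ calls in total.

### C.2 Counting failures

Assume that $v$ is $t$-viable. For the analysis, remove the call limit of this invocation while keeping the limits inside its tests.

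A failure at depth $r$ has *type* $[a,r]$ if $a$ is the depth of the first node that is not $r$-viable, on the main path extended by the failed child. That node is $(r-1)$-viable, so it is an error of type $[a,r]$.

A *bad event* is either a failure of rare type, or a test on some $[k,r]$ that does not certify an $r$-viable node. Stop the analysis at the first bad event, and include that event in all counts. Before then, a failure of type $[a,r]$ cuts the path back to depth $k-1$, where $k$ is the largest checkpoint of $r$ with $k\le a$. In particular, the error responsible for the failure is discarded.

Let $F(J)$ count the failures of type $J$. Let $G([a,r])$ count the $r$-viable nodes of depth $a$ that ever join the main path.

**Lemma C.2.** *For every $J\subseteq I$,*
$$\mathbb EF(J)\le2n(J),\qquad\mathbb EG(J)\le2\Big(1+\sum_{J'\supsetneq J}n(J')\Big).$$

*Proof.* First stop after a fixed finite number of main-path calls, so that all counts are bounded. Monotone convergence removes this restriction at the end.

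Let $J=[a,r]$. Each error of type $J$ causes at most one counted failure. Apply Definition 1 to each main-path call at an $r$-viable node of depth $a-1$, conditionally on the past. Summing gives
$$\mathbb EF(J)\le\nu(J)\,\mathbb EG(J).\tag{C.2}$$

All but one of the nodes counted by $G(J)$ have been discarded, each by a different failure. Suppose that such a failure has type $[a',r']$.

- If $a'\le a$, the responsible node is $r$-viable but not $r'$-viable. Hence $r'>r$, and $[a',r']\supsetneq J$.
- If $a'>a$, the checkpoint $k$ used for this failure satisfies $k\le a<a'$. Let $\mathcal O_a$ be the set of non-rare types with this property.

Therefore
$$G(J)\le1+\sum_{J'\supsetneq J}F(J')+\sum_{J'\in\mathcal O_a}F(J').\tag{C.3}$$
For each right endpoint $r'$, the left endpoints of the types in $\mathcal O_a$ lie in a single gap $(k_i,k_{i+1})$. By (C.1),
$$\sum_{J'\in\mathcal O_a}n(J')\le\sum_{r'}\varepsilon_{r'}/8\le1/4.$$

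If $\nu(J)=0$, then $\mathbb EF(J)=n(J)=0$. Let $\lambda$ be the largest ratio $\mathbb EF(J)/n(J)$ over the remaining intervals, or zero if there are none. Then (C.2) and (C.3) give
$$\mathbb EF(J)\le\nu(J)\Big(1+\frac\lambda4+\lambda\sum_{J'\supsetneq J}n(J')\Big).$$
If $\lambda>4/3$, then by (A.4) the right side is strictly less than $\lambda n(J)$ whenever $\nu(J)>0$. This contradicts the choice of $\lambda$. Thus $\lambda\le4/3$, which gives the first claim. The second follows from (C.3). $\square$

### C.3 Counting tests

Let $T_K$ count the tests actually run on $K$, excluding reused results.

**Lemma C.3.** $\sum_K R_K^{-6}\,\mathbb ET_K\le3000$.

*Proof.* Fix $K=[k_i,r]$ with $i\ge1$, and write $R=R_K$. For $a<k_i$, (A.2) gives $Y([a,r])>x/R$. By the definition of $\varepsilon_r$,
$$\sum_{a<k_i}n([a,r])\le R^2\varepsilon_r.\tag{C.4}$$

A test on $K$ is run only after a failure of type $[a,r]$ with $a<k_{i+1}$. For larger $a$, a deeper node is certified first or a bad event occurs. We use Lemma C.2 to bound the expected number of tests in four cases.

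- *Case $a<k_i$.* The bound is $2R^2\varepsilon_r$, by (C.4).
- *Case $k_i<a<k_{i+1}$.* The bound is $\varepsilon_r/4$, by (C.1).
- *Case $a=k_i$ and $\nu(K)\le1$.* Here $Y(K)\ge x/(2R)$, so the bound is $2n(K)\le8R^2\varepsilon_r$.
- *Case $a=k_i$ and $\nu(K)>1$.* The tested node is $r$-viable and is tested on $K$ at most once. There are thus at most $G([k_i-1,r])$ such tests. Lemma A.1 with $y=Z(K)$ bounds their expected number by $2R$. Since $\varepsilon_r\ge\nu(K)Y(K)/x\ge1/(2R)$, this is at most $4R^2\varepsilon_r$.

Hence $\mathbb ET_K\le11R^2\varepsilon_r$.

The existence of $k_1$ implies $\varepsilon_r>0$. By the choice of checkpoints, the left side of (C.4) is at least $(i-1)\varepsilon_r/8$. So $i\le1+8R^2\le9R^2$. Summing over $i$ and $r$,
$$\sum_KR_K^{-6}\,\mathbb ET_K\le11\sum_r\varepsilon_r\sum_{i\ge1}\frac{81}{i^2}<3000.\qquad\square$$

### C.4 Completing the induction

By Lemma C.2, a failure of rare type occurs with probability at most $1/10$. By the induction hypothesis, a test of a viable node errs with conditional probability at most $2^{-m_K}\le R_K^{-6}/30000$. By Lemma C.3, some test errs with probability at most $1/10$.

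The main path uses at most $|I|(1+\sum_JF(J))$ calls. By Lemmas A.1 and C.2, the expectation of this quantity is at most $2x^2$. A test on $K$ uses at most $m_K(x/R_K)^{300}$ calls, and $m_K\le16R_K$. The expected number of calls in tests is therefore at most
$$16x^{300}\sum_KR_K^{-299}\,\mathbb ET_K\le16\cdot3000\cdot(20/21)^{293}\,x^{300}<x^{300}/8.$$

Thus the expected number of calls until success or a bad event is at most $x^{300}/4$. By Markov's inequality, the call limit is exceeded first with probability at most $1/4$. The procedure succeeds with probability at least $1-\frac1{10}-\frac1{10}-\frac14>\frac12$. This proves Proposition C.1 and Theorem 2. $\square$

## D PROOF OF THEOREM 3

Sample in advance an infinite ordered sequence of children for every passing node of depth less than $H$. The procedure reuses nodes that it has already generated.

**The procedure.** Fix an integer $M\ge1$. For $r=\mathrm{depth}(v)+1,\dots,H$, the routine $\mathrm{Explore}_k(v)$ does the following.

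1. Take the lexicographically first passing node of depth $r-1$ generated so far in the subtree of $v$. Stop if there is none. Otherwise generate its first child.
2. If $k\ge1$, consider each node strictly below $v$ on the path to that child, the child included. Generate the next $M$ siblings of that node, and run $\mathrm{Explore}_{k-1}$ from each one that passes.

Let $c_k$ be the largest possible number of calls. Then $c_0\le H$ and $c_k\le H+H^2M(1+c_{k-1})$, so $1+c_k\le(3H^2M)^{k+1}$.

The full procedure takes $b=1,2,4,\dots$. For each $k\ge0$ such that $M=\lfloor b^{1/(k+1)}/(3H^2)\rfloor\ge1$, it runs $\mathrm{Explore}_k$ from the root with this $M$. Through stage $b$, it makes $O(b\log b)$ calls.

**Repairs.** For a $t$-viable node $v$, let $P_t(v)$ be the path to depth $t$ that always takes the first $t$-viable child. Almost surely, it ends at the lexicographically first passing node of depth $t$ in the subtree of $v$.

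For $\mathrm{depth}(v)<r\le t$, extend $P_{r-1}(v)$ by a first child. If that child passes, the result is $P_r(v)$. Otherwise let $w$ be the first node on the extended path that is not $r$-viable, and let $a$ be its depth. Let $w^*$ be the first $r$-viable sibling of $w$, which comes after $w$. Then $P_r(v)$ follows the same path to the parent of $w$, moves to $w^*$, and continues along $P_r(w^*)$.

We call $(w^*,r)$ a *repair* of $(v,t)$ of type $[a,r]$. It is *long* if $w^*$ comes more than $M$ places after $w$. The repairs of $(v,t)$ form generation one, their repairs form generation two, and so on.

**Lemma D.1.** *If $(v,t)$ has no repair in generation $k+1$ and no long repair in any generation, then $\mathrm{Explore}_k(v)$ generates $P_t(v)$.*

*Proof.* Use induction on $k$, and within it induction on $r$. Once $P_{r-1}(v)$ has been generated, step 1 selects its endpoint. If the first child passes, $P_r(v)$ has been generated. Otherwise there is a repair $(w^*,r)$, so $k\ge1$. Step 2 generates $w^*$, and $\mathrm{Explore}_{k-1}(w^*)$ generates $P_r(w^*)$ by the induction hypothesis. $\square$

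**Counting repairs.** On the extended path for depth $r$, each node is distributed as a child conditioned on being $(r-1)$-viable. By Definition 1, a repair of type $[a,r]$ therefore occurs with probability at most $\nu(a,r)$.

Viability is a function of the node itself and does not depend on its sampled descendants. Given the repair and $w^*$, the subtree of $w^*$ therefore has its original law. Its repairs have types inside $[a+1,r]$. It follows that the expected number of generation-$j$ repairs of $(\text{root},H)$ is at most $z_j$.

For (a), take $k=\lceil2\log_2Z\rceil+1$, so that $z_{k+1}\le1/4$ by Lemma A.2. For (b), $z_{k+1}=0$ by assumption.

There are at most $H$ generations, and each pair has at most $H$ repairs, so there are at most $(H+1)^H$ repairs in all. Given that a repair occurs, it is long with probability at most $(1-1/C)^M$. For $M=\lceil2H^2C\rceil$, a long repair therefore exists with probability at most $(H+1)^He^{-2H^2}\le1/4$.

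With probability at least $1/2$, Lemma D.1 applies for this $k$ and $M$, and also for every larger $M$. The procedure then succeeds by a stage $b\le2(3H^2M)^{k+1}$. This gives both bounds. $\square$

## E PROOFS FOR STATIONARY PROFILES

Write $Z_n$ and $Y_n$ for the values on an interval of length $n$. Put $D_n=Z_n-Z_{n-1}$, with $Z_0=0$ and $D_0=1$. By (A.1), $Z_n=n+\sum_{m\le n}(n-m+1)\nu_mY_m$. Hence
$$Y_n=Z_{n-1}+D_{n-1},\qquad D_n=D_{n-1}+\nu_nY_n,\qquad Z_n=(1+\nu_n)Y_n.\tag{E.1}$$

**Lemma E.1.** *For any $a_1\ge\dots\ge a_H>0$,*
$$Z_H\le\frac1{a_H}\exp\sum_{n=1}^H\Big(\frac{a_n}2+\frac{\nu_n}{2a_n}+\nu_n\Big).$$

*Proof.* By (E.1), the vector $(a_nZ_{n-1},D_{n-1})$ becomes $(a_nZ_n,D_n)$ through three maps. They are a shear with parameter $a_n$, a shear with parameter $\nu_n/a_n$, and multiplication of the first coordinate by $1+\nu_n$. A planar shear with parameter $u\ge0$ has operator norm $u/2+\sqrt{1+u^2/4}\le e^{u/2}$. Replacing $a_n$ by $a_{n+1}$ does not increase the norm of the vector, and the initial norm is one. $\square$

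**Proof of Theorem 4(a).** For the upper bound, take $a_n=\sqrt{P/H}$ in Lemma E.1.

Now let $\nu_n=P/H$. By (E.1), $D_n\ge D_{n-1}+(P/H)Z_{n-1}$. By induction, $Z_n$ and $D_n$ dominate the solution with equality, so $Z_n\ge\sinh(n\omega)/\sinh\omega$, where $2\cosh\omega=2+P/H$. Since $\omega=\sqrt{P/H}+O_P(H^{-3/2})$, the lower bound follows. Finally, there are $s(H-s)$ pairs with $a\le s<r$, so $W=(1+P/H)^{\lfloor H^2/4\rfloor}$.

**Proof of Theorem 4(b).** Let $\bar m=\sum_mm\nu_m$ and $h=1+\ln H$. For $s=\lfloor H/2\rfloor$ and $m\le H/2$, exactly $m-1$ intervals $[a,r]$ of length $m$ satisfy $a\le s<r$. Since $\ln(1+\nu_m)\ge\nu_m/(1+P)$, we obtain $\bar m\le P+(1+P)\ln W$. Take $a_n=\max\{1,\sqrt{\bar m}\}/(n\sqrt h)$ in Lemma E.1. This gives
$$Z\le H\sqrt h\,\exp\big(\max\{1,\sqrt{\bar m}\}\sqrt h+P\big),$$
which implies the claim.

**Proof of Theorem 4(c).** The sequence $D_n$ is nondecreasing, so $Y_n\le nD_{n-1}$. Hence $H\le Z\le H\prod_n(1+n\nu_n)$, which settles $\beta>2$.

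For the other cases, any eventually positive, increasing and convex sequence $f_n$ satisfies (E.1) for large $n$, with coefficients
$$\tilde\nu_n=\frac{f_n-2f_{n-1}+f_{n-2}}{2f_{n-1}-f_{n-2}}.$$
The update (E.1) is homogeneous in $(Z_{n-1},D_{n-1})$, and it is monotone in these variables and in $\nu_n$. Therefore $Z_n=O(f_n)$ if eventually $\tilde\nu_n\ge\nu_n$, and $f_n=O(Z_n)$ if eventually $\tilde\nu_n\le\nu_n$.

For $f_n=n^{\alpha'}$ with $\alpha'>1$, we have $\tilde\nu_n\sim\alpha'(\alpha'-1)n^{-2}$. For $f_n=\exp(\kappa n^{1-\beta/2})$ with $\beta<2$, we have $\tilde\nu_n\sim\kappa^2(1-\beta/2)^2n^{-\beta}$. Let $\alpha'$ and $\kappa$ approach the stated values from both sides.

For $W$, at most $m-1$ intervals of length $m$ satisfy $a\le s<r$ for any given $s$. Equality holds when $s=\lfloor H/2\rfloor$ and $m\le H/2$. Summing $(m-1)\ln(1+\nu_m)$ gives $\ln W=\Theta(H^{2-\beta})$. $\square$

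**Proof of Corollary 5.** Suppose that the first offset in coordinate $m$ along a path occurs at step $a$. Whatever the later offsets are, this coordinate lies in $[2^{1-m+j},2^{2-m+j})$ at step $a+j$. It is therefore below one through step $a+m-2$, and at least one at step $a+m-1$. Identify an offset in coordinate $m$ at a node $v$ of depth $a$ with the bit $X(v,a+m-1)$, and ignore it if $a+m-1>H$. Every path then has its first failure at the same depth as in $\mathcal E(\nu)$.

In the special case, the profile is supported on $H/2$ intervals, and all of them satisfy $a\le H/2<r$. Thus $W=2^{H/2}$, and Theorem 1(b) gives (a).

With probability $1/2$, the first child of the root has an offset. All its descendants then pass through depth $H/2$ and fail at depth $H/2+1$. Depth-first search generates all $C^{H/2}$ of the latter, which gives (b).

No two intervals in the support nest, so Theorem 3(b) with $k=1$ and $C=2$ gives (c). $\square$
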